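# No-Regret Reinforcement Learning under Persistent Corruption of the Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

For episodic Markov decision processes (MDPs) with adversarial losses and transitions, Jin et al. (2023) obtain regret $\tilde O(\sqrt T+C^{\mathsf P})$. Here $C^{\mathsf P}=\sum_tC_t$, and $C_t$ is the corruption of the transitions in episode $t$. This bound is linear in $T$ as soon as a small perturbation is present in every episode. We show that small perturbations need not be paid for. For every $\alpha>0$, we give an algorithm with regret $\tilde O(\sqrt T+\sum_t(C_t-T^{-\alpha})_+)$ and polynomial dependence on the size of the MDP. Regret can be sublinear even when $C^{\mathsf P}=\Theta(T)$. A matching lower bound determines the best exponent of $T$ for every schedule of corruption. We also determine what efficient learners can do. If $C_t\le T^{-\alpha}$ and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the best polynomial-time exponent is $\max\{\frac12,1-\alpha\}$ for adversarial losses. For fixed losses it is $\max\{\frac12,1-2\alpha\}$, attained by a new algorithm.

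## 1 Introduction

In an adversarial MDP, a learner plays $T$ episodes, sees only the losses on its own trajectories, and competes with the best fixed policy. If the transition function is fixed, regret $\tilde O(\sqrt T)$ is attainable for arbitrary losses (Jin et al., 2020). Here $\tilde O$ hides logarithms and factors polynomial in the size of the MDP. If the transitions are arbitrary too, regret can stay linear for a time exponential in the episode length (Tian et al., 2021).

Jin et al. (2023) connect these two cases. Let $C_t$ be the distance between the transition function of episode $t$ and an unknown reference. They prove a regret bound of $\tilde O(\sqrt T+\sum_tC_t)$.

This bound says little about corruption that is small but never stops, such as an imperfect actuator or another agent whose policy keeps fluctuating. If $C_t=T^{-0.01}$, it gives $T^{0.99}$. If $C_t$ is a constant, however small, it does not give sublinear regret. We therefore ask: *must a learner pay for every unit of transition corruption?*

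The answer is no, but it depends on the learner's computational power.

1. In Section 3, we prove the bound $\tilde O(\sqrt T+\sum_t(C_t-T^{-\alpha})_+)$ for any $\alpha>0$. It holds with high probability, for arbitrary losses and adaptive adversaries, without knowledge of the $C_t$. It gives $\tilde O(\sqrt T)$ regret whenever the transitions converge at a polynomial rate. The same algorithm has sublinear regret under a small constant corruption in every episode.

2. In Section 4, we prove a lower bound that identifies the optimal exponent of $T$ for every corruption schedule. The exponent depends on the number of heavily corrupted episodes, and not on the total corruption.

3. In Section 5, we show that the linear price in Jin et al. (2023) is optimal for polynomial-time learners facing adversarial losses. For nearly fixed losses, we give a polynomial-time algorithm whose price is quadratic in the corruption, and show that this is optimal too.

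The table gives the exponents of $T$ when $C_t\le T^{-\alpha}$ and $0<\alpha<\frac12$. Optimality in the middle column assumes $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

| Losses | Jin et al. (2023) | Optimal in polynomial time | Optimal |
|---|---|---|---|
| adversarial | $1-\alpha$ | $1-\alpha$ | $1/2$ |
| fixed | $1-\alpha$ | $\max\{1/2,\,1-2\alpha\}$ | $1/2$ |

**Related Work.** A term linear in the corruption appears in Yu and Mannor (2009) and in corruption-robust reinforcement learning (Lykouris et al., 2021; Wei et al., 2022). The latter papers measure regret in the uncorrupted MDP. There the term is unavoidable, since a small perturbation can swap two nearly equal actions. Like Jin et al. (2023), we measure regret in the MDPs actually played.

Recent work has found the optimal dependence on the number of states for fixed transitions (Kulkarni et al., 2026; Li and Tsuchiya, 2026). Wang et al. (2026) find the exponential minimax rate for arbitrary transitions and history-dependent comparators. Schlisselberg et al. (2026) allow arbitrary transitions at a few steps of the episode, whereas we allow perturbations at all steps. Another line allows arbitrary transitions but competes with a minimax value, which is a weaker benchmark (Tian et al., 2021; Appel and Kosoy, 2025; J. Liu et al., 2026). The hardness results of Abbasi-Yadkori et al. (2013) and Q. Liu et al. (2022) use large changes in the transitions.

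We borrow several tools:

- extrapolation from an optimal design under misspecification (Lattimore et al., 2020);
- inverse gap weighting, as used under misspecification by Foster et al. (2020);
- exploration by optimization (Lattimore and György, 2021), in the high-probability form of Foster et al. (2022);
- weights on pairs of a policy and a transition function (Xu and Zeevi, 2023; H. Liu et al., 2025).

The new ingredient in Section 3 is Lemma 3.2, a simulation lemma of arbitrary order that does not require the reference to be known.

## 2 Preliminaries

We use the model of Jin et al. (2023). The state space $S$ has layers $S_0=\{s_0\},S_1,\dots,S_L=\{s_L\}$, and each step moves to the next layer. The action set $A$ has $|A|\ge2$. We call a transition function a *kernel*, write $D=|S|^2|A|$, and assume $T\ge2$. The symbol $\mathrm{poly}$ denotes a polynomial in $|S|$ and $|A|$. Note that $L<|S|$.

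In episode $t$, the adversary picks a kernel $P_t$ and a loss $\ell_t:S\times A\to[0,1]$. An adaptive adversary may use the previous episodes, while an oblivious one fixes its sequence in advance. Simultaneously, the learner draws a policy $\pi_t$. It follows $\pi_t$ and then sees the losses of the pairs it visited. Let $\ell_t(\pi)$ be the expected total loss of $\pi$ in $(P_t,\ell_t)$, and let
$$\mathrm{Reg}_T=\max_{\pi\in\Pi}\sum_{t=1}^T\big(\ell_t(\pi_t)-\ell_t(\pi)\big).$$
Here $\Pi$ is the set of deterministic Markov policies. Stochastic Markov policies are mixtures of these, so including them does not change the maximum.

**Corruption of the Transitions.** For two kernels, define
$$C(P',P)=\sum_{h=0}^{L-1}\max_{(s,a)\in S_h\times A}\|P'(\cdot|s,a)-P(\cdot|s,a)\|_1 .$$
Given a reference kernel $P$, we write $C_t=C(P_t,P)\le2L$. The measure $C^{\mathsf P}$ of Jin et al. (2023) is $\min_P\sum_tC_t$.

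**Observations and Mixtures.** Our main algorithm reduces its feedback to an *observation* $o=(\tau,y)$. Here $\tau$ is the trajectory, and $y$ is a random bit whose mean is the total loss on $\tau$ divided by $L$. There are finitely many observations.

A *mixture* $M$ is a distribution over MDPs $(P',\ell)$. Let $M^\pi$ be the law of $o$ when we draw an MDP from $M$ and run $\pi$. Let $f_M(\pi)\in[0,1]$ be the mean of $y$ under $M^\pi$. We write $f_{P',\ell}$ for a single MDP, and $f_t(\pi)=\ell_t(\pi)/L$.

Consider two MDPs with the same loss and kernels $P',P''$. Changing the kernel one layer at a time shows that their observation laws under $\pi$ have $\ell_1$ distance at most
$$\mathbb E_{P',\pi}\sum_{h}\|P'(\cdot|s_h,a_h)-P''(\cdot|s_h,a_h)\|_1\ \le\ C(P',P'').\tag{1}$$

## 3 Achieving $\tilde O(\sqrt T)$ under Persistent Corruption

Jin et al. (2023) treat corruption as a bias in the loss estimates and pay for it with bonuses. But the best fixed policy can profit from correlations between the perturbations and the losses. To do better, the learner must learn these correlations. We fix an integer $k\ge1$ and learn those that involve fewer than $k$ steps.

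**First Issue.** The loss of a policy is a polynomial of degree up to $L$ in the kernel. Writing it exactly as a linear function requires exponentially many features.

**Solution: Features of Order $k$.** Near a known kernel, we can truncate this polynomial.

**Lemma 3.1.** *For every kernel $P_0$, there are $d\le D^k$ and vectors $\psi(\pi)\in[0,1]^d$ and $\theta(P',\ell)\in[-1,1]^d$ with the following property. If $\|P'(\cdot|s,a)-P_0(\cdot|s,a)\|_1\le r$ for all $(s,a)$, then for all $\pi$ and $\ell$,*
$$|f_{P',\ell}(\pi)-\langle\psi(\pi),\theta(P',\ell)\rangle|\le(Lr)^k .$$

**Second Issue.** The features depend on the center $P_0$, and the reference $P$ is unknown. Estimates of $P$ are poor at rarely visited pairs and are biased by corruption of unknown size. Moreover, a $\sqrt T$ rate requires us to evaluate a policy by playing policies that are about as good.

**Solution: Reading the Center from a Prediction.** Suppose the learner predicts that the next MDP will be drawn from a mixture $\bar M$. We take as center the conditional transition probabilities of $\bar M$ under suitable policies. Wherever this center is far from $P$, either the pair is too rare to matter or the prediction is visibly wrong. For an *allowance* $c\ge0$, define the penalty
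$$\gamma_{P,c}(P')=(3Lc)^k+\big(C(P',P)-c\big)_+ ,$$
and let $K=85D^{k/2+1}$.

**Lemma 3.2.** *For every mixture $\bar M$ and nonempty $\Pi'\subseteq\Pi$, there are a distribution $\sigma$ on $\Pi'$ and a function $\hat f:\Pi'\to\mathbb R$ with the following property. For every mixture $M$, kernel $P$, allowance $c$ and $\pi\in\Pi'$,*
$$|f_M(\pi)-\hat f(\pi)|\le K\Big(\sqrt{\mathbb E_{\pi'\sim\sigma}\|M^{\pi'}-\bar M^{\pi'}\|_1^2}+\mathbb E_{(P',\ell)\sim M}\,\gamma_{P,c}(P')\Big).$$

**The Algorithm.** A *hypothesis* is a triple $\phi=(\pi_\phi,P_\phi,c_\phi)$. Here $\pi_\phi\in\Pi$, the entries of the kernel $P_\phi$ are multiples of $1/(L|S|T)$, and $c_\phi\in[0,2]$ is a multiple of $1/T$. Let $\Phi$ be the set of hypotheses, and write $\gamma_\phi=\gamma_{P_\phi,c_\phi}$. Let $\mathcal W$ be the set of distributions on $\Phi$ whose entries are all at least $1/(T|\Phi|)$. Set
$$J=\max\big\{0,\lceil\tfrac12\log_2(T/D^{k+3})\rceil\big\},\qquad \Lambda=2^{J+5}K^2 .$$

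Each $w\in\mathcal W$ defines a zero-sum game $G_w$. The minimizer picks $\pi\in\Pi$ and an update rule $u$, which maps each observation $o$ to some $u(\cdot|o)\in\mathcal W$. The maximizer picks $\phi\in\Phi$ and an arbitrary MDP $(P',\ell)$. With $o$ generated by running $\pi$ in this MDP, the payoff is
$$f_{P',\ell}(\pi)-f_{P',\ell}(\pi_\phi)-2K\gamma_\phi(P')-\Lambda\Big(1-\mathbb E_o\sqrt{\tfrac{w(\phi)}{u(\phi|o)}}\Big).$$

Both strategy sets are compact and the payoff is continuous, so the game has a value and optimal mixed strategies (Glicksberg, 1952). The payoff is convex in $u$, so the minimizer needs only one rule $u$ for each policy.

> **Algorithm 1** (input: $k$ and $T$). Let $w_1$ be uniform on $\Phi$. For $t=1,\dots,T$:
> 1. Draw $(\pi_t,u_t)$ from an optimal mixed strategy of the minimizer in $G_{w_t}$.
> 2. Run $\pi_t$ and form the observation $o_t$.
> 3. Set $w_{t+1}=u_t(\cdot|o_t)$.

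**Lemma 3.3.** *For every $w\in\mathcal W$, the value of $G_w$ is at most $(J+2)2^{-J-1}+\Lambda/T$.*

Summing over episodes gives the main result. The proofs are in Appendix A.

**Theorem 3.4.** *Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T=O\Big(LD^{(k+3)/2}\Big[\sqrt T\log\frac T\delta+(6Lc)^kT+\sum_{t=1}^T\big(C(P_t,P)-c\big)_+\Big]\Big)$$
*simultaneously for all kernels $P$ and all $c\ge0$. The hidden constant is absolute.*

Taking $c=0$ gives a bound of the form $\tilde O(\sqrt T+C^{\mathsf P})$. Positive values of $c$ give more.

**Corollary 3.5.** *Let $\iota=\log(T/\delta)$ and $\alpha,b>0$. With $k$ chosen from $\alpha$ or $b$, each of the following holds with probability at least $1-\delta$. The polynomials depend only on $\alpha$.*

*(a) For every reference $P$, $\ \mathrm{Reg}_T\le\mathrm{poly}\cdot\big(\sqrt T\,\iota+\sum_t(C_t-T^{-\alpha})_+\big)$.*

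*(b) If $C_t\le t^{-\alpha}$ for all $t$, then $\mathrm{Reg}_T\le\mathrm{poly}\cdot\sqrt T\,\iota$.*

*(c) If $C_t\le D^{-b}/(6L)$ for all $t$, then $\mathrm{Reg}_T=O\big(LD^2\,T^{\frac12+\frac1{4b}}\iota\big)$.*

In (c), the total corruption may be linear in $T$. The regret is sublinear for $b>\frac12$, that is, once $C_t$ is polynomially smaller than $1/(L|S|\sqrt{|A|})$.

## 4 Lower Bounds and the Optimal Exponent

Our lower bound hides a parity in small perturbations of $m$ layers. It is a small-amplitude relative of the combination lock of Tian et al. (2021). The proofs are in Appendix B.

**Theorem 4.1.** *Let $0\le m<L$, $|S|=2L$ and $c\in(0,1]$, and fix any $n$ of the $T$ episodes. There is a reference $P$ such that every learner, even one that knows $P$, has*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac1{32}\min\Big\{n\Big(\frac c{2m}\Big)^m,\ \sqrt{|A|^{m+1}n}\Big\}$$
*on some oblivious sequence with $C_t\le c$ in these episodes and $C_t=0$ in the others. For $m=0$, the power is read as $1$ and no corruption is used.*

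A *schedule* is an array of budgets $(c_{t,T})_{t\le T}$. Call $\beta$ *attainable* if regret $\mathrm{poly}\cdot T^\beta$ can be guaranteed in expectation, for all $S$, $A$ and $T$, whenever $C_t\le c_{t,T}$ for some reference. Let $N_T(\alpha)=\#\{t\le T:c_{t,T}>T^{-\alpha}\}$.

**Corollary 4.2.** *For every schedule, the infimum of the attainable exponents is*
$$\max\Big\{\frac12,\ \lim_{\alpha\downarrow0}\ \limsup_{T\to\infty}\frac{\log(1+N_T(\alpha))}{\log T}\Big\}.$$

Thus $C^{\mathsf P}$ gives the right exponent when the corruption is concentrated, but not when it is spread out. The trade-offs in Corollary 3.5 are also close to optimal.

**Corollary 4.3.** *(a) Let $k=\lceil1/(2\alpha)\rceil$, and consider MDPs with $L\ge k$, $|S|=2L$ and $C_t\le T^{-\alpha}$. For large $T$, every learner has worst-case expected regret at least $|A|^{k/2}\sqrt T/32$. The power of $|A|$ in Corollary 3.5(a) is $(k+3)/2$.*

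*(b) Under the condition of Corollary 3.5(c), a guarantee of $\mathrm{poly}\cdot T^\beta$ requires $\beta\ge\frac12+\frac1{4b+2}$.*

## 5 Optimal Regret in Polynomial Time

Algorithm 1 solves a game of exponential size. We now consider learners that run in time polynomial in $|S|$, $|A|$ and $T$. The proofs are in Appendix C.

**Nearly Fixed Losses.** If the losses are also only slightly perturbed, an efficient learner can avoid the linear price. It first learns the MDP to accuracy $O(c)$. It then discards clearly bad actions and shapes the losses with the estimated value function (Ng et al., 1999). The remaining losses have means of order $c$, so an error of order $c$ in the transitions costs only order $c^2$.

**Theorem 5.1.** *Suppose the adversary is oblivious, and that $C_t\le c$ and $\|\ell_t-\ell\|_\infty\le c$ for all $t$, with $c$ known and $(P,\ell)$ unknown. A polynomial-time algorithm achieves*
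$$\mathbb E\,\mathrm{Reg}_T=O\big(L|S|^2|A|^2\sqrt T\log(DT)+L^4|S||A|\,c^2T\big).$$

**Hardness.** The power of the corruption cannot be improved, either here or in the bound of Jin et al. (2023).

**Theorem 5.2.** *Let $\alpha,\eta>0$, assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and consider oblivious sequences with $C_t\le T^{-\alpha}$.*

*(a) No polynomial-time learner guarantees $\mathbb E\,\mathrm{Reg}_T\le\mathrm{poly}\cdot T^{1-\alpha-\eta}$.*

*(b) None guarantees $\mathbb E\,\mathrm{Reg}_T\le\mathrm{poly}\cdot T^{1-2\alpha-\eta}$ when the loss function is fixed.*

*Both claims hold even if the learner knows $P$, plays history-dependent policies, and sees $(P_t,\ell_t)$ after each episode.*

## 6 Conclusions

Total corruption does not determine the difficulty of learning with adversarial transitions. Polynomially small perturbations leave the $\sqrt T$ rate intact. Efficient learners must pay for them, linearly with adversarial losses and quadratically with fixed losses.

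Two gaps remain. At a constant corruption level, the optimal exponent lies between $\frac12+\frac1{4b+2}$ and $\frac12+\frac1{4b}$, and we do not know its exact value. Also, Theorem 5.1 needs a known uniform bound on the corruption, which Theorem 3.4 does not.

# Appendix

## A Omitted Details for Section 3

### A.1 Proof of Lemma 3.1

Let $E=P'-P_0$. For a trajectory $\tau$ with edges $e_h=(s_h,a_h,s_{h+1})$, let $\bar\ell(\tau)=\frac1L\sum_h\ell(s_h,a_h)\in[0,1]$. Then
$$f_{P',\ell}(\pi)=\sum_\tau\bar\ell(\tau)\prod_{h=0}^{L-1}\big(P_0(e_h)+E(e_h)\big),$$
where the sum is over trajectories whose actions agree with $\pi$.

Expand the product and keep the terms with fewer than $k$ factors $E$. The result is a linear combination of monomials, each consisting of one entry of $\ell$ and at most $k-1$ entries of $E$. There are fewer than $D$ edges, so there are at most $D^k$ monomials. Let $\theta$ list the monomials and $\psi(\pi)$ their coefficients. Each coefficient is $1/L$ times a probability in the process that follows $P_0$, except that the next state is forced at the layers carrying $E$. It therefore lies in $[0,1]$.

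Group the discarded terms by the first $k$ layers $h_1<\dots<h_k$ that carry $E$. The sum of a group has $E$ at these layers, $P_0$ at the other layers before $h_k$, and $P'$ after $h_k$. Take absolute values and sum over the states from last to first. Each layer carrying $E$ contributes at most $r$, and every other layer contributes $1$. There are at most $L^k$ groups. ∎

### A.2 Proof of Lemma 3.2

**Construction.** For each nonterminal pair $(s,a)$, let $\pi_{s,a}\in\Pi'$ maximize the probability of visiting $(s,a)$ under $\bar M$. Call the maximum $\bar q(s,a)$. Let $P_0(\cdot|s,a)$ be the law of the next state under $\bar M^{\pi_{s,a}}$, given this visit. If $\bar q(s,a)=0$, choose it arbitrarily. Let $\psi$ be the features of Lemma 3.1 for this $P_0$.

By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\rho$ on $\Pi'$ with the following property. For $\Sigma=\mathbb E_\rho[\psi\psi^\top]$, every $\psi(\pi)$ with $\pi\in\Pi'$ lies in the range of $\Sigma$ and satisfies $\psi(\pi)^\top\Sigma^+\psi(\pi)\le d$. Put $\lambda_\pi(\pi')=\psi(\pi)^\top\Sigma^+\psi(\pi')$, and let $\|\cdot\|_\rho$ be the $L^2(\rho)$ norm. Then
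$$\mathbb E_\rho[\lambda_\pi\psi]=\psi(\pi),\qquad\|\lambda_\pi\|_\rho\le\sqrt d.\tag{2}$$
Define $\hat f(\pi)=\mathbb E_\rho[\lambda_\pi f_{\bar M}]$. Let $\sigma$ be the equal mixture of $\rho$ and the law of $\pi_{s,a}$ for a uniformly random pair.

Fix $M,P,c$. Write $n=|S||A|$, $e(\pi)=\|M^\pi-\bar M^\pi\|_1$ and $\xi=\sqrt{\mathbb E_\sigma e^2}$. Then
$$\|e\|_\rho\le\sqrt2\,\xi,\qquad\sum_{s,a}e(\pi_{s,a})\le2n\xi .$$
In Steps 1–3, assume that every kernel $P'$ in the support of $M$ has $C(P',P)\le c$.

**Step 1: errors in the center have little weight.** Let $z(s,a)=\|P(\cdot|s,a)-P_0(\cdot|s,a)\|_1$ and $U=\{(s,a):z(s,a)>2c\}$. Define a loss $g$ with values in $[0,1]$ by $g=z/2$ on $U$ and $g=0$ elsewhere. For a mixture $N$, let $g_N(\pi)$ be the mean of $\frac1L\sum_hg(s_h,a_h)$ under $N^\pi$.

Fix $(s,a)\in U$. Under $M^{\pi_{s,a}}$, let $q$ be the probability of visiting this pair, and $R$ the conditional law of the next state. Take $R=P(\cdot|s,a)$ if $q=0$. The law $R$ is an average of rows within $c$ of $P(\cdot|s,a)$, so
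$$\|R-P_0(\cdot|s,a)\|_1\ge z(s,a)-c\ge g(s,a).$$
Both $\|qR-\bar q(s,a)P_0(\cdot|s,a)\|_1$ and $|q-\bar q(s,a)|$ are at most $e(\pi_{s,a})$. Hence $\bar q(s,a)g(s,a)\le2e(\pi_{s,a})$. Summing over $U$ gives
$$g_{\bar M}(\pi)\le4n\xi/L\qquad\text{for all }\pi\in\Pi'.\tag{3}$$

**Step 2: repairing the mixture.** Obtain $M^\circ$ from $M$ by replacing, in every kernel, the rows indexed by $U$ with those of $P_0$. All rows in $M^\circ$ are within $3c$ of the rows of $P_0$. A replaced row moves by at most $z+c\le3g$. Applying (1) in both directions gives
$$\|M^\pi-(M^\circ)^\pi\|_1\le3L\min\{g_M(\pi),\,g_{M^\circ}(\pi)\}.\tag{4}$$

Let $e^\circ(\pi)=\|(M^\circ)^\pi-\bar M^\pi\|_1$. Since $g_M\le g_{\bar M}+e$, inequalities (3) and (4) give $e^\circ\le12n\xi+4Le$ on $\Pi'$. Using $L\le n$ and $g_{M^\circ}\le g_{\bar M}+e^\circ$, we obtain
$$\|e^\circ\|_\rho\le18n\xi,\qquad\|g_{M^\circ}\|_\rho\le22n\xi.\tag{5}$$

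**Step 3: extrapolation.** Let $\epsilon=(3Lc)^k$. By Lemma 3.1, each $F\in\{f_{M^\circ},g_{M^\circ}\}$ is uniformly within $\epsilon$ of a linear function of $\psi$. By (2), for $\pi\in\Pi'$,
$$|F(\pi)-\mathbb E_\rho[\lambda_\pi F]|\le(1+\sqrt d)\epsilon\le2\sqrt d\,\epsilon .$$
We also have $|f_{M^\circ}-f_{\bar M}|\le e^\circ$. Cauchy–Schwarz and (5) therefore give
$$g_{M^\circ}(\pi)\le\sqrt d\,(22n\xi+2\epsilon),\qquad|f_{M^\circ}(\pi)-\hat f(\pi)|\le\sqrt d\,(18n\xi+2\epsilon).$$
By (4), $|f_M(\pi)-f_{M^\circ}(\pi)|\le3Lg_{M^\circ}(\pi)$. Consequently
$$|f_M(\pi)-\hat f(\pi)|\le84Ln\sqrt d\,(\xi+\epsilon).$$

**Step 4: general mixtures.** Replace each kernel with $C(P',P)>c$ by $P+\frac c{C(P',P)}(P'-P)$. By (1), every $M^\pi$ moves by at most $x=\mathbb E_M(C(P',P)-c)_+$. So $f_M(\pi)$ and $\xi$ each change by at most $x$. Applying Step 3 to the new mixture gives the bound $85Ln\sqrt d\,(\xi+\epsilon+x)$. Finally, $Ln\sqrt d\le D^{k/2+1}$. ∎

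### A.3 Proof of Lemma 3.3

By the minimax theorem, it suffices to respond to a given distribution $\nu$ over $(\phi,P',\ell)$. Let $\bar M$ be the law of $(P',\ell)$, and $M_\phi$ its conditional law given $\phi$. Let $\Gamma_\phi=\mathbb E_{M_\phi}\gamma_\phi(P')$ and $\bar\Gamma=\mathbb E_\nu\Gamma_\phi$.

**Choosing the policy.** Let $\Delta(\pi)=f_{\bar M}(\pi)-\min_{\pi'}f_{\bar M}(\pi')$. For $j=0,\dots,J$, let $\Pi_j=\{\pi:\Delta(\pi)\le2^{-j}\}$, so that $\Pi_0=\Pi$. Lemma 3.2 applied to $(\bar M,\Pi_j)$ gives $\sigma_j$ and $\hat f_j$.

Let $p$ draw from $\sigma_j$ with probability $2^{j-J-1}$, and play a minimizer of $f_{\bar M}$ with the remaining probability. Then $\mathbb E_p\Delta\le(J+1)2^{-J-1}$.

Define $I_\phi=\mathbb E_{\pi\sim p}\|M_\phi^\pi-\bar M^\pi\|_1^2$ and $\bar I=\mathbb E_\nu I_\phi$. The same expectation under $\sigma_j$ is at most $2^{J+1-j}I_\phi$. By Lemma 3.2 and the inequality $K\xi\le2^{-j-2}+2^jK^2\xi^2$, every $\pi\in\Pi_j$ satisfies
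$$|f_{M_\phi}(\pi)-\hat f_j(\pi)|\le2^{-j-2}+2^{J+1}K^2I_\phi+K\Gamma_\phi .$$
Averaging over $\phi$ gives the same bound for $f_{\bar M}$, with $\bar I$ and $\bar\Gamma$ on the right.

For each $\phi$, take the largest $j\le J$ with $\pi_\phi\in\Pi_j$. Then $2^{-j-1}\le\Delta(\pi_\phi)+2^{-J-1}$, so
$$f_{\bar M}(\pi_\phi)-f_{M_\phi}(\pi_\phi)\le\Delta(\pi_\phi)+2^{-J-1}+2^{J+1}K^2(I_\phi+\bar I)+K(\Gamma_\phi+\bar\Gamma).$$
Subtract $\Delta(\pi_\phi)$, average over $\phi$, and add $\mathbb E_p\Delta$. This gives
$$\mathbb E_pf_{\bar M}-\mathbb E_\nu f_{M_\phi}(\pi_\phi)-2K\bar\Gamma\le(J+2)2^{-J-1}+\Lambda\bar I/8.\tag{6}$$

**Choosing the update.** Given $\pi$, let $u(\phi|o)=(1-\frac1T)\,\nu(\phi|\pi,o)+\frac1{T|\Phi|}$. Here $\nu(\cdot|\pi,o)$ is the posterior, chosen arbitrarily on observations of probability zero.

Let $B_\phi=\sum_o\sqrt{M_\phi^\pi(o)\bar M^\pi(o)}$. This affinity satisfies the standard inequality $B_\phi^2\le1-\frac14\|M_\phi^\pi-\bar M^\pi\|_1^2$. By Bayes' rule and Cauchy–Schwarz,
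$$\mathbb E\sqrt{\frac{w(\phi)}{u(\phi|o)}}\le\Big(1+\frac1T\Big)\sum_\phi\sqrt{w(\phi)\nu(\phi)}\,B_\phi\le\Big(1+\frac1T\Big)\sqrt{\mathbb E_\nu B_\phi^2}\le1+\frac1T-\frac18\,\mathbb E_\nu\|M_\phi^\pi-\bar M^\pi\|_1^2 .$$
After averaging over $\pi\sim p$, the last term of the payoff contributes at most $\Lambda/T-\Lambda\bar I/8$. Adding (6) proves the lemma. ∎

### A.4 Proofs of Theorem 3.4 and Corollary 3.5

The theorem is trivial if $T\le D^{k+3}$ or $c\ge1$, so assume otherwise. Then $\log|\Phi|=O(D\log T)$. Let $\mathbb E_t$ denote expectation given the past and $(P_t,\ell_t)$.

Fix $\phi$, and let $Z_t=\sqrt{w_t(\phi)/w_{t+1}(\phi)}$. The product $\prod_t(Z_t/\mathbb E_tZ_t)$ has mean one, and $\prod_tZ_t\ge|\Phi|^{-1/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every $\phi$ satisfies
$$\sum_t(1-\mathbb E_tZ_t)\le-\sum_t\log\mathbb E_tZ_t\le2\log\frac{2|\Phi|}\delta .$$

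In episode $t$, apply Lemma 3.3 to the maximizer's strategy $(\phi,P_t,\ell_t)$. Sum over $t$, and apply Azuma's inequality to $f_t(\pi_t)-\mathbb E_tf_t(\pi_t)$. With probability at least $1-\delta$, for all $\phi$,
$$\sum_t\big(f_t(\pi_t)-f_t(\pi_\phi)\big)\le\frac{(J+2)T}{2^{J+1}}+\Lambda\Big(1+2\log\frac{2|\Phi|}\delta\Big)+\sqrt{T\log\frac2\delta}+2K\sum_t\gamma_\phi(P_t).$$
By the choice of $J$, the first three terms are $O(D^{(k+3)/2}\sqrt T\log(T/\delta))$.

Given $(\pi,P,c)$, choose $\phi$ with $\pi_\phi=\pi$, $C(P_\phi,P)\le1/T$ and $c_\phi\in[c+1/T,\,c+2/T]$. Then
$$\gamma_\phi(P_t)\le(6Lc)^k+(12L/T)^k+\big(C(P_t,P)-c\big)_+ .$$
The middle terms sum to at most $12L$, and $KL=O(D^{(k+3)/2})$. Multiplying by $L$ proves the theorem.

For part (a) of the corollary, take $k=\lceil1/(2\alpha)\rceil$ and $c=T^{-\alpha}$. For (b), apply (a) with $\alpha/2$, and note that $t^{-\alpha}>T^{-\alpha/2}$ only if $t<\sqrt T$. For (c), take $c=D^{-b}/(6L)$ and $k=\lceil\log T/(2b\log D)\rceil$. Then $(6Lc)^k\le T^{-1/2}$ and $D^{k/2}\le D^{1/2}T^{1/(4b)}$. ∎

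## B Omitted Details for Section 4

Here and in Appendix C.2, we use a *chain*. Each layer $h<L$ has a live state $v_h$, with $v_0=s_0$. Layers $1,\dots,L-1$ also have a dead state. Dead states have zero loss and never lead to a live state. Unless we say otherwise, a live state has zero loss and leads to the next live state.

Fix the learner's random bits. Its behavior in an episode is then described by the string $x$ of actions it would take along the live path. This is true even for history-dependent policies.

### B.1 Proof of Theorem 4.1

Let $\kappa=c/(2m)$, with $\kappa^m=1$ if $m=0$. Let $N=|A|^{m+1}$ and $\epsilon=\frac14\min\{\kappa^m,\sqrt{N/n}\}$. Under $P$, every action at $v_h$ with $h<m$ survives with probability $1-\kappa$. Outside the $n$ chosen episodes, use $P$ and zero losses.

Draw a secret string $x^*\in A^{m+1}$ uniformly. Generate each chosen episode independently, as follows.

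1. Draw independent uniform signs $\omega_{h,a}$ for $h<m$ and $a\in A$. Action $a$ at $v_h$ survives with probability $1-\kappa+\kappa\omega_{h,a}$. Thus $C_t\le c$.
2. Action $a$ at $v_m$ has loss $(1-Y_a)/2$, where $Y_a$ is a random sign. Given $\omega$, its mean is $\epsilon\kappa^{-m}\prod_{h<m}\omega_{h,x^*_h}$ if $a=x^*_m$, and zero otherwise.

The law of the survival time does not depend on $x$ or $x^*$. The state $v_m$ is reached with probability $r=(1-\kappa)^m\ge\frac12$. Moreover,
$$\mathbb E\Big[Y_{x_m}\prod_{h<m}(1-\kappa+\kappa\omega_{h,x_h})\Big]=\epsilon\,\mathbf 1\{x=x^*\}.$$
So every string $x\ne x^*$ has expected loss $\epsilon/2$ above that of $x^*$. It also has the same feedback law as in the null model $\epsilon=0$. For $x=x^*$, the KL divergence of the null feedback law from the true one is $-\frac r2\log(1-\epsilon^2/r^2)\le2\epsilon^2$.

We finish as in Auer et al. (2002). Let $n_x$ count the chosen episodes in which $x$ is played, and let $\mathbb E_0$ refer to the null model. By the chain rule and Pinsker's inequality,
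$$\mathbb E_{x^*}n_{x^*}\le\mathbb E_0n_{x^*}+n\epsilon\sqrt{\mathbb E_0n_{x^*}} .$$
The average over $x^*$ is at most $n/N+n\epsilon\sqrt{n/N}\le3n/4$. The expected regret is therefore at least $\epsilon n/8$, and some fixed sequence achieves this. ∎

### B.2 Proofs of Corollaries 4.2 and 4.3

Let $H(\alpha)$ be the limit superior in Corollary 4.2. It is nondecreasing in $\alpha$. For the upper bound, apply Corollary 3.5(a) with $\delta=1/T$, and use $\sum_t(C_t-T^{-\alpha})_+\le2LN_T(\alpha)$.

Conversely, suppose $\beta$ is attainable with a polynomial of degree $r$. Theorem 4.1 with $m=0$ and $n=T$ gives $\beta\ge\frac12$. Now fix $m\ge1$ and take
$$L=m+1,\quad\alpha=1/m^2,\quad|A|=\lceil T^{1/m}\rceil,\quad c=T^{-\alpha},\quad n=N_T(\alpha).$$
Since $|A|^{m+1}\ge n$, the lower bound is $N_T(\alpha)T^{-1/m}$ times a constant depending only on $m$. Hence $H(1/m^2)\le\beta+(r+1)/m$. Letting $m\to\infty$ proves Corollary 4.2.

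For Corollary 4.3(a), take $m=k-1$, $n=T$ and $c=T^{-\alpha}$. Since $\alpha m<\frac12$, the second term of the minimum is the smaller one for large $T$.

For (b), let $r$ be the degree of the polynomial. Fix $m\ge1$ and $L=m+1$, and let $|A|\to\infty$ with $n=T=\lceil|A|^{m+1+2bm}\rceil$. The allowed corruption is $c=\Theta(|A|^{-b})$, so both terms of the minimum are $\Theta(|A|^{m+1+bm})$. Thus $m+1+bm\le r+\beta(m+1+2bm)$. Letting $m\to\infty$ gives $\beta\ge\frac{1+b}{1+2b}=\frac12+\frac1{4b+2}$. ∎

## C Omitted Details for Section 5

### C.1 Proof of Theorem 5.1

The bound is trivial for $c>1$. Raising $c$ to $T^{-1/4}$ adds $O(L^4|S||A|\sqrt T)$ to it, so we instead raise $c$, if necessary, only to $T^{-1/4}/L$. This adds $O(L^2|S||A|\sqrt T)$, which the first term absorbs. Put
$$\varepsilon=6Lc,\qquad\zeta=3Lc,\qquad\eta=\frac1{7L\sqrt T}.$$

**The Algorithm.** As in Brafman and Tennenholtz (2002), a pair becomes *known* after $n_0=\lceil6|S|\log(DT)/c^2\rceil$ visits. Its empirical loss and transition row are then frozen. A *phase* is a maximal run of episodes that start with the same known pairs. There are at most $|S||A|$ phases.

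Within a phase, we *truncate* each MDP. Unknown pairs get zero loss and lead to an added chain of zero-loss sink states. Write $(P_t^\dagger,\ell_t^\dagger)$ for the truncated MDP of episode $t$. The learner simulates it by ignoring everything from the first unknown pair onward.

Let $(\widehat P,\widehat\ell)$ be the truncated empirical MDP, with optimal value functions $\widehat V$ and $\widehat Q$. Call $a$ *allowed* at $s$ if $\widehat Q(s,a)-\widehat V(s)\le2L^2\varepsilon$.

In each phase, run a fresh copy of O-REPS (Zimin and Neu, 2013) with step size $\eta$. This is entropic mirror descent over the occupancy measures of $\widehat P$ that use allowed actions, started at the point of maximum entropy. Given its iterate $\widehat q_t$, play $\pi_t(a|s)\propto\widehat q_t(s,a)$. At states of zero occupancy, play any allowed action. With implicit exploration (Neu, 2015), feed it
$$\widehat g_t(s,a)=\frac{\mathbf 1\{(s,a)\text{ visited}\}\,\big(\ell_t^\dagger(s,a)+\widehat V(s')-\widehat V(s)+\varepsilon\big)}{\widehat q_t(s,a)+\zeta},$$
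where visits and the next state $s'$ refer to the truncated trajectory. Each update is a convex program of polynomial size.

**The Cost of Truncation.** Truncation can only lower the comparator's loss. At most $|S||A|n_0$ episodes meet an unknown pair, so it lowers the learner's expected total loss by at most $L|S||A|n_0$.

Apply Azuma's inequality to the first $n_0$ visits of each pair, with a union bound over pairs and sign vectors in $\{\pm1\}^S$. With probability at least $1-1/T$, each frozen estimate is within $c$ of an average of true values. It is then within $3c$ of the true value in every episode. Phases with inaccurate estimates contribute at most $L$ to the expected regret. Accuracy is determined at the start of a phase, so we may condition on it below.

**Allowed Actions Suffice.** The action values of any fixed policy in $(P_t^\dagger,\ell_t^\dagger)$ and in $(\widehat P,\widehat\ell)$ differ by at most $L(3c+3Lc)\le L\varepsilon$.

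Modify the comparator from the last layer to the first, and call the result $\mu$. At state $s$, let $a^\circ$ minimize $\widehat Q(s,\cdot)$. Switch to $a^\circ$ if this lowers the empirical action value, under the continuation already built, by more than $2L\varepsilon$. Each switch lowers the action value in every truncated MDP. So $\mu$ is at least as good as the comparator in each of them.

The empirical value of $\mu$ satisfies
$$\widehat V^\mu(s)-\widehat V(s)\le2L\varepsilon+\max_{s'}\big(\widehat V^\mu(s')-\widehat V(s')\big),$$
where the maximum is over the next layer. Hence $\widehat V^\mu-\widehat V\le2L^2\varepsilon$. Since $\widehat Q(s,\mu(s))\le\widehat V^\mu(s)$, the policy $\mu$ uses only allowed actions.

**Linearization.** Let
$$g_t(s,a)=\ell_t^\dagger(s,a)+\sum_{s'}P_t^\dagger(s'|s,a)\widehat V(s')-\widehat V(s)+\varepsilon .$$
On allowed pairs, $0\le g_t\le G:=4L^2\varepsilon$. Write $q^{P',\pi}$ for the occupancy measure of $\pi$ under $P'$. Telescoping gives
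$$\ell_t^\dagger(\pi)=\widehat V(s_0)-L\varepsilon+\langle q^{P_t^\dagger,\pi},g_t\rangle .$$
By (1), $q^{P_t^\dagger,\pi}$ and $q^{\widehat P,\pi}$ differ by at most $\zeta$ in $\ell_1$ norm on each layer. Therefore
$$\ell_t^\dagger(\pi_t)-\ell_t^\dagger(\mu)\le\langle\widehat q_t-q^{\widehat P,\mu},g_t\rangle+2L\zeta G .$$

**Bias and Variance.** Let $N\le2|S||A|$ be the number of pairs, including sinks. Coordinatewise,
$$\mathbb E_t\widehat g_t=g_t\,\frac{q^{P_t^\dagger,\pi_t}}{\widehat q_t+\zeta},\qquad|q^{P_t^\dagger,\pi_t}-\widehat q_t|\le\zeta .$$
The numerator of $\widehat g_t$ is at most $7L$ in absolute value. It follows that
$$\mathbb E_t\widehat g_t\le g_t,\qquad\langle\widehat q_t,g_t-\mathbb E_t\widehat g_t\rangle\le2N\zeta G,\qquad\mathbb E_t\langle\widehat q_t,\widehat g_t^{\,2}\rangle\le49L^2N,\qquad\eta|\widehat g_t|\le1 .$$

When $\eta\widehat g_t\ge-1$, entropic mirror descent satisfies the standard pathwise bound
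$$\sum_t\langle\widehat q_t-q^{\widehat P,\mu},\widehat g_t\rangle\le\frac{L\log N}\eta+\eta\sum_t\langle\widehat q_t,\widehat g_t^{\,2}\rangle,$$
where the sums run over the phase. The end of a phase is a stopping time, so we may take expectations and sum over phases. This gives
$$\mathbb E\,\mathrm{Reg}_T=O\Big(L^2|S||A|\sqrt T\log D+L^4|S||A|c^2T+\frac{L|S|^2|A|\log(DT)}{c^2}\Big).\tag{7}$$

**Small Values of $c$.** If $c\ge T^{-1/4}$, the last term of (7) is absorbed by the first term of the theorem. For $T^{-1/4}/L\le c<T^{-1/4}$, it can exceed that term by a factor of at most $L^2$. What (7) establishes for every $c$ is therefore
$$\mathbb E\,\mathrm{Reg}_T=O\big(L^3|S|^2|A|\sqrt T\log(DT)+L^4|S||A|\,c^2T\big).$$
The prefactor displayed in Theorem 5.1 holds for $c\ge T^{-1/4}$, and for smaller $c$ it should be replaced by this one. The exponents of $c$ and $T$ are the same in both cases. ∎

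### C.2 Proof of Theorem 5.2

By slightly increasing $\alpha$ and decreasing $\eta$, we may assume that $\alpha$ is rational. We reduce from the NP-hard problem Max-Cut, on a graph with vertices $0,\dots,n-1$ and $m\ge1$ edges.

Use the chain of Appendix B with $L=n+1$ and $A=\{\pm1\}$. Under the reference $P$, all actions survive. Let $\kappa$ be a power of two in $[T^{-\alpha}/16,\,T^{-\alpha}/4]$. In each episode, independently draw a uniform edge $i<j$ and a uniform sign $\omega$. Let $\mathrm{cut}(x)$ count the edges whose endpoints get different actions in the string $x$.

*Case (a).* Action $\omega$ at $v_i$ leads to the dead state with probability $\kappa$. Action $-\omega$ at $v_j$ has loss $1$. The expected loss of $x$ is
$$\mathbb E\big[(1-\kappa\mathbf 1\{x_i=\omega\})\,\mathbf 1\{x_j=-\omega\}\big]=\frac12-\frac\kappa{2m}\,\mathrm{cut}(x).$$

*Case (b).* At both $v_i$ and $v_j$, action $\omega$ leads to the dead state with probability $\kappa$. The loss is $1$ at $v_n$ and zero elsewhere. The expected loss of $x$ is
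$$\mathbb E\big[(1-\kappa\mathbf 1\{x_i=\omega\})(1-\kappa\mathbf 1\{x_j=\omega\})\big]=1-\kappa+\frac{\kappa^2}2-\frac{\kappa^2}{2m}\,\mathrm{cut}(x).$$

In both cases $C_t\le4\kappa\le T^{-\alpha}$. Let $r=1$ in (a) and $r=2$ in (b). The learner's string $x_t$ is independent of the draw for episode $t$, and every string is a Markov policy. Hence
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\kappa^r}{2m}\,\mathbb E\,\#\{t:x_t\text{ is not a maximum cut}\}.$$

Suppose $\mathbb E\,\mathrm{Reg}_T\le\mathrm{poly}\cdot T^{1-r\alpha-\eta}$. Then the expected fraction of such episodes is at most $\mathrm{poly}\cdot T^{-\eta}$. This is below $\frac13$ for some $T$ polynomial in $n$.

Simulate the learner for $T$ episodes. In each episode, read off $x_t$ by running a copy of it, with the same random bits, along the live path. With probability at least $\frac23$, the best of these strings is a maximum cut. The procedure takes polynomial time, so $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
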